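# Instrumental Variables with Unknown Selection on Treatment and Outcome: Exact Identification Results

Claude

*Autonomous unpublished manuscript*

> Elwert and Segarra [2020] calculated the bias of the instrumental variables (IV) estimator in linear normal models when the sample is selected on a consequence of treatment. We ask when such bias can be removed using the selected sample alone. We keep the linear model, drop normality, and let the probability of selection be an unknown positive function of both treatment and outcome. There are four main results. First, if all structural shocks are non-normal, one continuous instrument identifies the causal effect if and only if treatment is confounded. Second, with a single confounder, the effect is identified if and only if treatment is confounded and at most one of the three shocks is normal, subject to an explicit amendment for lattice-valued confounders. Third, selection on treatment alone permits identification under weaker conditions, while selection on treatment and a continuous confounder prevents it. Fourth, one estimator is consistent whenever the effect is identified under selection on treatment and outcome. It needs no selection model and no data on excluded units.

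## 1 Introduction

An instrument that is valid in a population can be invalid in a sample drawn from it. Treatment $T$ is a collider between the instrument $Z$ and the unobserved confounder $U$, so selection on a descendant of $T$ opens the path $Z\to T\leftarrow U\to Y$ to the outcome. Elwert and Segarra [2020] derived the resulting bias for linear normal models. They noted that a truncated sample cannot be repaired by inverse-probability weighting, and they recommended sensitivity analysis. This leaves open whether the truncated sample determines the causal effect in some other way.

Earlier work approaches this question from two sides. On one side are corrections that need further information: selection probabilities [Canan et al. 2017; Gkatzionis and Burgess 2019], an instrument for selection [Gkatzionis et al. 2022], the population distribution of an auxiliary variable [d'Haultfoeuille 2010], or additional measured variables [Cai and Kuroki 2008]. For binary treatments, Gabriel et al. [2020] derive bounds, and Qiu et al. [2026] study conditions for identification.

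On the other side are results that exploit the form of the distribution. Non-normality can identify effects under confounding when there is no selection [Hoyer et al. 2008; Tramontano et al. 2024]. Regression models can be identified under unknown selection on the response when there is no confounding [Chen 2001; Zhang et al. 2016; Chen et al. 2017]. The work closest to ours is that of Zhang et al., and we share its device of removing the selection function by differencing a log density.

This paper allows both problems at once, and lets selection depend arbitrarily on treatment and outcome together. To our knowledge, it gives the first necessary and sufficient conditions for identification in this setting. The conditions are somewhat surprising. Confounding, which causes the bias, is necessary for identification. Under non-normality it is also sufficient. The normal model, in which the bias has a closed form, is one of a short list of exceptions.

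Section 2 states the model, and Section 3 defines recoverability. Section 4 explains what information survives selection. Section 5 gives the identification results and the estimator. Section 6 concludes. Proofs are in the Appendix.

## 2 Model and Selection

A *linear IV population* is a distribution $P$ of $(Z,T,Y)$ generated by

$$T=\pi Z+V,\qquad Y=\beta T+\omega. \tag{1}$$

Here $\pi\neq0$, the instrument $Z$ is independent of $(V,\omega)$, and $(V,\omega)$ has a continuous, everywhere positive density $f$. The errors need not have moments. The causal effect of interest is $\beta$.

Except where we discuss discrete instruments, $Z$ has a density that is positive on some bounded open interval $I$. We also assume that $E\exp(\eta Z^2)<\infty$ for some $\eta>0$. This tail condition holds for normal and bounded instruments, and is used only to construct counterexamples.

The *one-confounder model* is the special case

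$$V=\delta_1U+\varepsilon_T,\qquad \omega=\delta_2U+\varepsilon_Y. \tag{2}$$

The three shocks $U,\varepsilon_T,\varepsilon_Y$ are independent, $U$ is any non-constant random variable, and $\varepsilon_T,\varepsilon_Y$ have bounded, continuous, positive densities $f_T,f_Y$. Treatment is *confounded* if $\delta_1\delta_2\ne0$.

Let $R=1$ indicate that a unit is retained. Unless stated otherwise,

$$\Pr(R=1\mid Z,T,Y)=w(T,Y), \tag{3}$$

where the *selection function* $w:\mathbb R^2\to(0,1]$ is measurable and unknown. The analyst sees only the distribution of $(Z,T,Y)$ given $R=1$.

The baseline model of Elwert and Segarra is (2) with standardized normal variables, $S=\gamma T+\varepsilon_S$, and $R=\mathbf 1(S\ge s_0)$. It corresponds to $w(t,y)=\Phi\big((\gamma t-s_0)/\sqrt{1-\gamma^2}\big)$. Equation (3) also permits an arrow from $Y$ to $S$, and any interaction between $T$ and $Y$.

## 3 Recoverability

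We adapt the notion of recoverability of Bareinboim et al. [2014] to linear models.

**Definition 1.** Two linear IV populations are *confusable* if, for some pair of selection functions, they give the same selected distribution. The effect $\beta$ is *recoverable* at $P$ if every linear IV population confusable with $P$ has the same causal effect.

Recoverability thus means identification whatever the true selection function may be. Its failure means that identification fails for some selection function.

Populations $P$ and $\tilde P$ are confusable if and only if

$$d\tilde P/dP=r(T,Y)\quad\text{for some function } 0<r<\infty. \tag{4}$$

In one direction, $r\propto w/\tilde w$. In the other, take $w=\min(1,r)$ and $\tilde w=\min(1,1/r)$. Confusability is therefore an equivalence relation.

The rival $\tilde P$ need only satisfy (1). When a result below establishes recoverability under (2), the analyst does not have to know that (2) holds.

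## 4 Recovering from Selection: Qualitative Analysis

Selection can reshape the distribution of $(T,Y)$ at will. What it preserves is the distribution of $Z$ given $(T,Y)$, a familiar fact about outcome-dependent sampling [Didelez et al. 2010].

Suppose that treatment is unconfounded. Then $Z$ is independent of $Y$ given $T$, so the preserved distribution does not involve $Y$ and says nothing about $\beta$. If treatment is confounded, conditioning on $T$ opens the path $Z\to T\leftarrow U\to Y$. The outcome now helps to predict the instrument, and it does so through the residual $Y-\beta T$. The path that biases the IV estimator is thus the only one along which information about $\beta$ can reach the analyst.

To extract this information, write $X=(T,Y)$ and $\theta=(\pi,\pi\beta)$. Raising the instrument by $h$ moves a unit from $x$ to $x+h\theta$. Take one unit with $Z=z-h$ located at $x$, and another with $Z=z+h$ located at $x+h\theta$. If both instruments are reset to $z$, the two units exchange locations. The probability that both are retained is unchanged, whatever $w$ is.

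Formally, the selected density of $X$ given $Z=z$ is $q_z(x)\propto w(x)g(x-\theta z)$, where $g$ is the density of $X-\theta Z$. Hence $\vartheta=\theta$ solves the *balance equation*

$$q_z(x)\,q_z(x+h\vartheta)\ \propto\ q_{z-h}(x)\,q_{z+h}(x+h\vartheta), \tag{5}$$

where proportionality is in $x$. Cancelling a nuisance function by exchanging units goes back at least to Kalbfleisch [1978]. Equation (5) involves only the selected distribution, and $\beta$ is the slope of $\theta$. The question is whether (5) can have solutions with other slopes.

## 5 Recovering from Selection: Exact Analysis

### 5.1 Selection on Treatment and Outcome

False solutions arise from one family of error densities.

**Definition 2.** The density $f$ is *bilinear*, of type $(k,c)$, if there are positive continuous functions $a,b$ such that

$$f(v,\omega)=a(\omega)\,b(v-k\omega)\,\exp\{c\,\omega(v-k\omega)\}. \tag{6}$$

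In the terminology of Jones [1998], $V-k\omega$ and $\omega$ have constant local dependence. They are independent when $c=0$.

**Proposition 1.** *In a linear IV population, $\beta$ is recoverable if and only if $f$ is not bilinear.*

The main work is to determine which structural models produce a bilinear density. The key step, Lemma 2 in the Appendix, shows that $c\ne0$ forces every shock that enters the treatment equation alone to be normal.

**Proposition 2.** *In a linear IV population, suppose that $V=V_0+\varepsilon_T$, where $\varepsilon_T$ is independent of $(V_0,\omega)$ and is neither normal nor constant. Then $\beta$ is recoverable if and only if there is no $k$ for which $V-k\omega$ is independent of $\omega$.*

Proposition 2 places no structure on the confounders. There may be many, they may be dependent, and they may enter $V_0$ and $\omega$ nonlinearly. When they are independent and enter linearly, the criterion becomes graphical.

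**Corollary 1.** *In a linear IV population, let $V=\sum_{j=1}^m\delta_{1j}U_j+\varepsilon_T$ and $\omega=\sum_{j=1}^m\delta_{2j}U_j+\varepsilon_Y$. Suppose that the shocks $U_1,\dots,U_m,\varepsilon_T,\varepsilon_Y$ are independent and that none is normal or constant. Then $\beta$ is recoverable if and only if $\delta_{1j}\delta_{2j}\neq0$ for some $j$.*

For one confounder we can classify all shock distributions. One convention is needed. Call $\varepsilon_Y$ *effectively normal* if $f_Y$ is a normal density times a function that is invariant under translation by every difference of two support points of $\delta_2U$. Unless $\delta_2U$ is confined to an arithmetic progression, this simply means normal.

**Proposition 3.** *In the one-confounder model, $\beta$ is recoverable if and only if treatment is confounded and at most one of the following holds:*

1. *$U$ is normal;*
2. *$\varepsilon_T$ is normal;*
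3. *$\varepsilon_Y$ is effectively normal.*

*When $\beta$ is not recoverable, the rival population can be chosen within the one-confounder model.*

The rule "at most one normal shock" is familiar from independent component analysis [Comon 1994]. The arguments used there do not apply directly, because selection destroys the independence of the shocks. Indeed, the rule fails once a second confounder is present.

**Proposition 4.** *There is a linear IV population with independent shocks and*

$$V=U_1+U_2+\varepsilon_T,\qquad \omega=U_1+2U_2+\varepsilon_Y$$

*in which $\beta$ is not recoverable, although $U_1$ and $U_2$ are neither normal nor constant and the density of $\varepsilon_Y$ is not a normal density times a periodic function.*

Non-normality of the treatment shock therefore cannot be dropped from Corollary 1.

### 5.2 Selection on Treatment Only

Suppose the analyst knows that selection depends on treatment only, as in the baseline graph of Elwert and Segarra. Both selection functions in Definition 1 are then functions of $T$.

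**Proposition 5.** *In the one-confounder model with selection known to depend only on $T$, $\beta$ fails to be recoverable if and only if treatment is confounded and both $U$ and $\varepsilon_T$ are normal.*

The proof shows why the normal case is exceptional. Let $\operatorname{Var}(U)=1$ and retain units with probability $\exp(-\lambda T^2/2)$. The retained units then have exactly the distribution of an unselected one-confounder population, with a valid instrument and causal effect

$$\tilde\beta=\beta-\lambda\delta_1\delta_2 .$$

The stratum $S=0$ of Elwert and Segarra corresponds to $\lambda=\gamma^2/(1-\gamma^2)$, and $\tilde\beta$ is then the biased estimand of their Proposition 1. No examination of that stratum alone could reveal that selection had occurred.

### 5.3 Selection That Involves the Confounder

In the last model of Elwert and Segarra, selection depends on $T$ and $U$. Non-normality does not help here.

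**Proposition 6.** *In the one-confounder model, let $\delta_2\ne0$ and let $U$ have an everywhere positive density. If the selection probability may be any positive function of $(T,U)$, then $\beta$ is not recoverable, even among one-confounder models.*

### 5.4 Discrete Instruments and Hard Truncation

Equation (5) uses three equally spaced values of the instrument, which is what a genotype supplies in Mendelian randomization. With so few values, periodic densities can create additional solutions. To exclude them, call $f$ *explicit* if it is given by a finite formula in real constants, arithmetic operations, absolute values, $\exp$ and $\log$. Examples are (2) with a finite-valued confounder and logistic, Laplace or Student shocks, and (2) with shocks that are finite normal mixtures.

**Proposition 7.**

*(a) If $Z$ has support $\{0,1,2\}$ and $f$ is explicit, Propositions 1–3 and Corollary 1 remain true.*

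*(b) If $Z$ has support $\{0,1\}$, and $-\log f$ has a continuous Hessian lying between two fixed positive definite matrices, then $\beta$ is not recoverable.*

*(c) Let $Z$ be as in Section 2, and let $f$ be real analytic and not bilinear. Then $\beta$ remains identified when selection functions may vanish, provided that the true one is positive on some nonempty open set.*

Three instrument values can therefore succeed where two fail. Part (c) covers eligibility rules that discard every unit outside a window of treatment and outcome values.

### 5.5 A Consistent Estimator

Let $A_{z,h,\vartheta}$ and $B_{z,h,\vartheta}$ be the probability densities proportional to the square roots of the two sides of (5). Define

$$\Psi(\vartheta)=\int\|A_{z,h,\vartheta}-B_{z,h,\vartheta}\|_1\,\nu(dz,dh).$$

For a continuous instrument, $\nu$ is uniform on $\{(z,h):h>0,\ z\pm h\in I\}$. For a three-valued instrument, it is the point mass at $(1,1)$.

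From $n$ independent retained observations, estimate the density of $(Z,T,Y)$ with a Gaussian kernel of bandwidth $b_n$, where $b_n\to0$ and $nb_n^3\to\infty$. If $Z$ is discrete, smooth within its levels. Substituting the implied conditional densities into $\Psi$ gives $\hat\Psi$.

Let $\Theta$ be a compact set that contains $\theta$ and has no point with first coordinate zero. Let $\hat\vartheta$ minimize $\hat\Psi$ over $\Theta$, and set $\hat\beta=\hat\vartheta_2/\hat\vartheta_1$.

**Proposition 8.** *In the setting of Proposition 1 or Proposition 7(a), if $\beta$ is recoverable, then $\hat\beta\to\beta$ in probability for every selection function.*

The selection function need not be smooth, monotone, or bounded away from zero.

## 6 Conclusion

Treatment-induced selection biases the standard IV estimator, but it need not destroy the information that the instrument carries. With non-normal shocks and a confounded treatment, the selected sample determines the causal effect even when selection depends arbitrarily on treatment and outcome. For a single confounder we have listed every exception.

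The results have limits. They rely on linearity, homogeneous effects, and full independence of the instrument. We prove consistency but no rate, and we expect poor precision when confounding is weak or the shocks are nearly normal. With several confounders and a normal treatment shock, Proposition 1 decides each case, but we have no list of the exceptional shock distributions. Selection on an unobserved mediator is not covered. For that case, and for selection on the confounder, sensitivity analysis remains necessary.

## 7 Appendix

We use three facts about finitely many independent variables $\xi_j$. The first two are classical [Kagan et al. 1973].

- **(F1) Darmois–Skitovich.** If $\sum a_j\xi_j$ and $\sum b_j\xi_j$ are independent, then each $\xi_j$ with $a_jb_j\ne0$ is normal or constant.
- **(F2) Cramér.** If $\xi_1+\xi_2$ is normal, then each summand is normal or constant.
- **(F3)** If the forms in (F1) are independent and exactly one index has $a_jb_j\ne0$, then that $\xi_j$ is constant.

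For (F3), the other characteristic functions cancel near the origin, leaving $\varphi_j(a_js+b_jt)=\varphi_j(a_js)\varphi_j(b_jt)$. Taking $b_jt=-a_js$ gives $|\varphi_j|=1$ near zero.

### 7.1 Proof of the General Criterion (Proposition 1)

Equation (5) is unaffected by a linear change of coordinates, so we work with $x=(T,Y-\beta T)$. Then $\theta=(\pi,0)$, and the population density of $x$ given $Z=z$ is $f(x-\theta z)$.

A candidate with first stage $\tilde\pi\neq0$ and effect $\tilde\beta$ becomes $\vartheta=(\tilde\pi,\tilde\pi(\tilde\beta-\beta))$. Put $d=\vartheta-\theta$, so that $d_2\neq0$ if and only if $\tilde\beta\ne\beta$. Write $L=\log f$, $e_1=(1,0)$, and $\Delta_aL(y)=L(y+a)-L(y)$.

**Lemma 1.**

*(a) The vector $\vartheta$ solves (5) at $(z,h)$ if and only if $\Delta_{h\theta}\Delta_{hd}L$ is constant.*

*(b) If $\tilde P$ is confusable with $P$, then its vector $\tilde\theta$ solves (5) whenever $z$ and $z\pm h$ lie in the support of $Z$.*

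*(c) If $\Delta_{h\theta}\Delta_{hd}L$ is constant for each $h$ in a nonzero sequence tending to zero, then for some constant $c$,*

$$\Delta_{se_1}\Delta_{td}L\equiv cst\qquad\text{for all } s,t\in\mathbb R. \tag{7}$$

*(d) If (7) holds with $d_2\ne0$, then $f$ is bilinear.*

*Proof.* (a) With $y=x-\theta z$, the log ratio of the two sides of (5) is, up to a constant,

$$L(y)+L(y+h\theta+hd)-L(y+h\theta)-L(y+hd).$$

(b) Let $\tilde f$ be the density of $x-\tilde\theta Z$ under $\tilde P$. By (4), for $P$-almost every $z$,

$$\tilde f(x-\tilde\theta z)=C(z)\,r(x)\,f(x-\theta z) \tag{8}$$

for almost every $x$. Any one such $z$ provides a continuous version of $r$. By continuity, (8) then holds for all $x$ and all $z$ in the support, with $C(z)$ determined by setting $x=0$. Hence $q_z(x)\propto\{w(x)/r(x)\}\tilde f(x-\tilde\theta z)$, and (5) holds at $\tilde\theta$ by substitution.

(c) Let $L_\epsilon$ be the convolution of $L$ with a smooth, compactly supported approximate identity. Each function $h^{-2}\Delta_{h\theta}\Delta_{hd}L_\epsilon$ is constant, and hence so is the limit $\partial_\theta\partial_dL_\epsilon$. Integrating over a parallelogram gives (7) for $L_\epsilon$, with a constant $c_\epsilon$. Since $L_\epsilon\to L$ pointwise, $c_\epsilon$ converges and (7) holds for $L$.

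(d) Rescale $d$ to $(k,1)$, and rescale $c$ accordingly. Evaluating (7) at the origin gives

$$L(s+kt,t)=L(kt,t)+L(s,0)-L(0,0)+cst.$$

This is (6), with $t=\omega$ and $s=v-k\omega$. ∎

*Proof of Proposition 1.* If a confusable population has $\tilde\beta\ne\beta$, then $f$ is bilinear by Lemma 1.

Conversely, suppose that (6) holds. Put $W=Y-\beta T$ and $N=T-kW$. Given $Z=z$, the density of $(N,W)$ is

$$a(W)\,b(N-\pi z)\,e^{cW(N-\pi z)}.$$

Choose a small $t\neq0$ with $ct\le0$ and $1+kt\ne0$, and put $\tilde W=W-tN$. Define $\tilde P$ as follows. The law of $Z$ is its law under $P$ reweighted by $e^{-ct\pi^2z^2/2}$, which is integrable for small $t$. Independently of $Z$, the pair $(N-\pi Z,\tilde W)$ has density at $(s,\omega)$ proportional to

$$a(\omega)\,b(s)\,e^{c\omega s}\,e^{cts^2/2}.$$

This is integrable because $ct\le0$. Expanding the exponents shows that all terms in $z$ cancel:

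$$\frac{d\tilde P}{dP}\ \propto\ \frac{a(\tilde W)}{a(W)}\,e^{-ctN^2/2}.$$

Thus (4) holds.

Under $\tilde P$, a unit change in $Z$ shifts $(N,W)$ by $(\pi,t\pi)$. Since $T=N+kW$ and $Y=\beta T+W$, it follows that $\tilde P$ is a linear IV population with

$$\tilde\pi=\pi(1+kt),\qquad \tilde\beta=\beta+\frac{t}{1+kt}\ne\beta. \qquad ∎$$

### 7.2 Proof of the Results for a Non-Normal Treatment Shock

**Lemma 2.** *Let $V=V_0+\varepsilon_T$, with $\varepsilon_T$ independent of $(V_0,\omega)$. If $f$ is bilinear with $c\ne0$, then $\varepsilon_T$ is normal or constant.*

*Proof.* Let $B(s)=\int b(x)e^{sx}dx$. The marginal density of $\omega$ is $a(\omega)B(c\omega)$, which is finite almost everywhere. Since $c\neq0$ and $B$ is convex, $B$ is finite on $\mathbb R$. It therefore extends to an entire function.

Given $\omega$, the variable $V-k\omega$ has moment generating function $B(s+c\omega)/B(c\omega)$. It is also the sum of the conditionally independent variables $\varepsilon_T$ and $V_0-k\omega$. Hence, for almost every $\omega$ and all real $s$,

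$$\frac{B(s+c\omega)}{B(c\omega)}=M(s)\,J_\omega(s), \tag{9}$$

where $M$ and $J_\omega$ are the moment generating functions of the two summands. Both factors are positive, so both are finite. They are therefore entire, and (9) holds for complex $s$.

If $M(s_0)=0$ for some complex $s_0$, then $B(s_0+c\omega)=0$ for almost every real $\omega$. This forces $B\equiv0$, which is false. So $M$ has no zeros.

Next, $\log J_\omega$ is convex on $\mathbb R$, so (9) gives

$$(\log M)''(s)\le(\log B)''(s+c\omega).$$

This holds for almost every $\omega$, and by continuity for every $\omega$. Taking $\omega=-s/c$ yields $(\log M)''(s)\le(\log B)''(0)$ for all real $s$. Consequently, for some $C$ and all complex $s$,

$$|M(s)|\le M(\operatorname{Re}s)\le\exp\{C(1+|s|^2)\}.$$

By Hadamard's factorization theorem, an entire function with this growth and no zeros is the exponential of a polynomial of degree at most two. ∎

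*Proof of Proposition 2.* By Lemma 2, $f$ can be bilinear only with $c=0$. Being of type $(k,0)$ is equivalent to independence of $V-k\omega$ and $\omega$. Apply Proposition 1. ∎

*Proof of Corollary 1.* Suppose that $V-k\omega$ is independent of $\omega$. Applying (F1) to $\varepsilon_Y$ gives $k=0$. Applying it to each $U_j$ then gives $\delta_{1j}\delta_{2j}=0$. Conversely, if all these products vanish, $V$ is independent of $\omega$. Apply Proposition 2. ∎

### 7.3 Proof of the Classification (Proposition 3)

**Sufficiency.** Let $\delta_1\delta_2\ne0$ and let $f$ be bilinear. We show that two of the three listed conditions hold. Rescaling $V$ and $\omega$ preserves bilinearity and these conditions, so take $\delta_1=\delta_2=1$.

If $c=0$, then $(1-k)U+\varepsilon_T-k\varepsilon_Y$ is independent of $U+\varepsilon_Y$. Fact (F3) excludes $k=0$ and $k=1$. By (F1), $U$ and $\varepsilon_Y$ are normal.

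Now let $c\ne0$. By Lemma 2, $\varepsilon_T$ is normal, say with variance $\sigma^2$. Let $\mu$ be the law of $U$. For every $\omega$, define the probability measure

$$\mu_\omega(du)\propto f_Y(\omega-u)\,\mu(du),$$

and let $N_\omega$ be its moment generating function. Since $f(\cdot,\omega)\propto f_T*\mu_\omega$,

$$M(s)N_\omega(s)=e^{sk\omega}\,B(s+c\omega)/B(c\omega).$$

Setting $\omega=0$ gives $B=B(0)MN_0$. Normality gives $M(s+c\omega)=M(s)M(c\omega)e^{\sigma^2sc\omega}$. Therefore

$$N_\omega(s)=e^{s\kappa\omega}\,\frac{N_0(s+c\omega)}{N_0(c\omega)},\qquad \kappa=k+c\sigma^2. \tag{10}$$

In words, $\mu_\omega$ is obtained by reweighting $\mu_0$ by $e^{c\omega u}$ and then translating by $\kappa\omega$.

*Case $\kappa=0$.* By (10) and continuity,

$$f_Y(\omega-u)=C(\omega)e^{c\omega u}f_Y(-u)$$

for all $\omega$ and all $u$ in the support of $\mu$. Put $H(y)=f_Y(y)e^{cy^2/2}$. Then $H(\omega-u)/H(-u)$ does not depend on the support point $u$.

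Let $\Gamma$ be the set of $a$ for which $\Delta_a\log H$ is constant. It is a closed subgroup of $\mathbb R$, and it contains all differences of support points. The constant is a continuous additive function of $a\in\Gamma$, so it equals $\lambda a$ for some $\lambda$. Hence $f_Y(y)$ is $e^{-cy^2/2+\lambda y}$ times a positive, continuous, $\Gamma$-periodic function.

Since $U$ is not constant, $\Gamma\ne\{0\}$, and integrability forces $c>0$. Thus $\varepsilon_Y$ is effectively normal.

*Case $\kappa\ne0$.* Every $\mu_\omega$ has the same null sets as $\mu$. By (10), so does every translate of $\mu$, and hence so does $\mu*N(0,1)$. Thus $\mu$ has an almost everywhere positive density $e^{\ell}$.

Put $j(u)=\log f_Y(-u)$. For each $\omega$ and almost every $u$, (10) states that

$$\ell(u)+j(u-\omega)=\ell(u-\kappa\omega)+j(u-\kappa\omega)+c\omega u+C(\omega). \tag{11}$$

Fix $a$. Taking $\omega=-a/\kappa$ shows that $\Delta_a\ell$ has a continuous version $F$. Let $G=\Delta_aj$. Differencing (11) in $u$ gives, for all $u$ and $\omega$,

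$$F(u)+G(u-\omega)=(F+G)(u-\kappa\omega)+ca\omega.$$

If $\kappa=1$, this says directly that $F$ is affine. Otherwise, it is Pexider's equation $\phi_1(p)+\phi_2(p')=\phi_3(p+p')$ in the variables $p=(1-\kappa)u$ and $p'=\kappa(u-\omega)$. Its continuous solutions are affine [Aczél 1966], so again $F$ is affine.

Let $\alpha(a)$ be the slope of $\Delta_a\ell$. It is additive in $a$, and the law of $U-a$ is $\mu$ reweighted by $e^{\alpha(a)u}$. In particular, $\alpha(1)\ne0$. The cumulant generating function $K$ of $U$ is finite at all integer multiples of $\alpha(1)$, hence everywhere. Comparing means gives

$$K'(a\,\alpha(1))=K'(0)-a$$

for every rational $a$. So $K$ is quadratic and $U$ is normal.

**Necessity.** We construct a rival one-confounder model in each excluded case. Shifting $T$ and $Y$ if necessary, take all normal shocks to be centered.

*(i) No confounding.* Here $V$ and $\omega$ are independent. Changing $\beta$ to $\tilde\beta$ while keeping the shocks multiplies the density by $f_\omega(y-\tilde\beta t)/f_\omega(y-\beta t)$, where $f_\omega$ is the density of $\omega$. So (4) holds.

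In the remaining cases, $\delta_1\delta_2\ne0$.

*(ii) $U$ and $\varepsilon_Y$ are normal.* Choose $k$ so that the nondegenerate normal variable $H=\delta_1U-k\omega$ is independent of $\omega$. Then $f$ has type $(k,0)$. Under the rival of Section 7.1, $(N-\pi Z,\tilde W)$ is distributed as $(\varepsilon_T+H,\omega)$. Hence $(T,Y)$ can be represented as

$$(1+kt)(\pi Z+\varepsilon_T)\,(1,\tilde\beta)$$

plus an independent, nondegenerate normal vector. Take the first coordinate of that vector as the new confounder. Take the residual from regressing its second coordinate on its first as the new outcome shock. This gives the form (2).

*(iii) $\varepsilon_T$ and one other shock are normal.* Put $g_U=(1,\beta+\delta_2/\delta_1)$ and $g_Y=(0,-\delta_2/\delta_1)$. These vectors are linearly independent and sum to $(1,\beta)$. With $A=\pi Z+\varepsilon_T$,

$$(T,Y)=(A+\delta_1U)\,g_U+(A-\delta_1\varepsilon_Y/\delta_2)\,g_Y .$$

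Write this as $(A+\xi)g_\xi+(A+\chi)g_\chi$, labeling the terms so that $\xi$ is normal. The variable $D=A+\xi$ is a linear function of $(T,Y)$. Let $\tilde P$ be $P$ reweighted by $e^{-\lambda D^2/2}$, with $\lambda>0$. Then (4) holds.

Define

$$\tau^2=\operatorname{Var}(\varepsilon_T+\xi),\qquad \rho=\frac{\operatorname{Var}(\varepsilon_T)}{\tau^2},\qquad \alpha=\frac1{1+\lambda\tau^2}.$$

Under $P$, the variable $H=\varepsilon_T-\rho(\varepsilon_T+\xi)$ is $N(0,\rho(1-\rho)\tau^2)$, and $H$, $\chi$ and $(Z,D)$ are mutually independent. Reweighting preserves these facts. Under $\tilde P$, completing the square shows that $G=D-\alpha\pi Z$ is $N(0,\alpha\tau^2)$ and independent of $Z$. Put

$$m=\rho+\frac{1-\rho}{\alpha}=1+\lambda\operatorname{Var}_P(\xi),\qquad \tilde\varepsilon=\frac{\rho G+H}{m},\qquad \tilde\xi=G-\tilde\varepsilon.$$

Under $\tilde P$, both $\operatorname{Var}(\tilde\varepsilon)$ and $\operatorname{Cov}(\tilde\varepsilon,G)$ equal $\rho\alpha\tau^2/m$. So $\tilde\varepsilon$ and $\tilde\xi$ are independent, nondegenerate normal variables. Substitution gives $A=m(\alpha\pi Z+\tilde\varepsilon)$, and hence

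$$(T,Y)=(\alpha\pi Z+\tilde\varepsilon)(g_\xi+mg_\chi)+\tilde\xi g_\xi+\chi g_\chi .$$

For small $\lambda$, the first coordinate of $g_\xi+mg_\chi$ is nonzero. The display is then a one-confounder model whose effect is the slope of that vector. This slope differs from $\beta$ because $m\ne1$.

When $\xi=\delta_1U$, we have $D=T$, every $\lambda>0$ is allowed, and $\tilde\beta=\beta-\lambda\delta_1\delta_2\operatorname{Var}(U)$.

*(iv) $\varepsilon_T$ is normal and $\varepsilon_Y$ is effectively normal.* In $f(v,\omega)=E[f_T(v-\delta_1U)f_Y(\omega-\delta_2U)]$, the periodic factor of $f_Y$ does not depend on $U$. It is a function of $\omega=Y-\beta T$ alone. By (4), $P$ is confusable with the population that omits this factor, and case (iii) applies to that population.

These cases are exhaustive, since effective normality is normality when $U$ is normal and $\delta_2\neq0$. ∎

### 7.4 Proof of the Two-Confounder Counterexample (Proposition 4)

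Let $p=e^{-1}$, $(x)_n=\prod_{i=0}^{n-1}(1-xp^i)$, and $\alpha_n=p^{n(n+1)/2}/(p)_n$. Euler's identity and the $q$-binomial theorem [Gasper and Rahman 2004, §1.3] state that

$$\sum_{n\ge0}\alpha_nx^n=(-px)_\infty,\qquad \sum_{n\ge0}\frac{(a)_n}{(p)_n}x^n=\frac{(ax)_\infty}{(x)_\infty},$$

the first for all $x$ and the second for $|x|<1$. Also,

$$(-p^{1-n}x)_\infty=(-px)_\infty\,x^np^{-n(n-1)/2}(-1/x)_n.$$

Summing first over $m$, we obtain for $0<x,y\le1$

$$\sum_{m,n\ge0}\alpha_m\alpha_ne^{mn}x^my^n=(-px)_\infty\sum_{n\ge0}\frac{(-1/x)_n}{(p)_n}(pxy)^n=\frac{(-px)_\infty(-py)_\infty}{(pxy)_\infty}. \tag{12}$$

This is a form of the known pentagon identity [Faddeev and Kashaev 1994].

Let $U_1,U_2,\xi$ be independent variables on the nonnegative integers. Give $U_1$ and $\xi$ probabilities proportional to $\alpha_n$, and give $U_2$ probabilities proportional to $p^n/(p)_n$. The right side of (12) is proportional to the generating function of $(U_1+U_2,\ \xi+U_2)$. This pair therefore has probabilities proportional to $\alpha_m\alpha_ne^{mn}$.

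Let $\varepsilon_T$ and $G$ be further independent standard normal variables, and put $\varepsilon_Y=\xi+G$. Then

$$\begin{aligned}f(v,\omega)&\propto\sum_{m,n}\alpha_m\alpha_n\,e^{mn-(v-m)^2/2-(\omega-m-n)^2/2}\\&=e^{-(v^2+\omega^2)/2}\Big(\sum_m\alpha_me^{-m^2+m(v+\omega)}\Big)\Big(\sum_n\alpha_ne^{-n^2/2+n\omega}\Big).\end{aligned}$$

Since $-v^2/2=-(v+\omega)^2/2+\omega(v+\omega)-\omega^2/2$, this density has type $(-1,1)$. By Proposition 1, $\beta$ is not recoverable.

Finally, $\log f_Y(y)=-y^2/2+O(1)$ as $y\to-\infty$. The term with $\xi=\lfloor y/2\rfloor$ gives $\log f_Y(y)\ge-y^2/4-O(y)$ as $y\to+\infty$. So $f_Y$ is not a normal density times a periodic function. ∎

### 7.5 Proofs for the Other Selection Mechanisms

*Proof of Proposition 5.* Case (iii) of Section 7.3, with $D=T$, proves failure under the stated conditions.

Conversely, suppose that (4) holds with $r$ a function of $T$ and that $\tilde\beta\ne\beta$. Set $x=y+\tilde\theta z$ in (8) and compare two values of $z\in I$. This shows that $\Delta_{td}L(y)$ depends on $y$ only through $y_1$ for small $t$, and by iteration for all $t$. Together with (7), we obtain

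$$L(y+td)-L(y)=cty_1+\phi(t)$$

for a continuous function $\phi$. Composing two shifts gives $\phi(s+t)=\phi(s)+\phi(t)+cd_1st$. Hence $\phi(t)=cd_1t^2/2+c't$ for some $c'$.

The density $f$ is integrable along almost every line in direction $d$, so $cd_1<0$. Rescale $d$ to $(1,\rho)$, where $\rho\ne0$. Then $L(v,\omega)$ equals $L(0,\omega-\rho v)$ plus a quadratic in $v$. Thus $V$ is normal and independent of $\omega-\rho V$.

By (F3), $V$ and $\omega$ cannot be independent, so $\delta_1\delta_2\neq0$. By (F2), $U$ and $\varepsilon_T$ are normal. ∎

*Proof of Proposition 6.* Fix $\kappa\ne0$ with $\delta_1\kappa\ne1$. Let $\tilde U$ have the density $f_U$ of $U$. Keeping the laws of $Z,\varepsilon_T,\varepsilon_Y$, consider the one-confounder model

$$(1-\delta_1\kappa)T=\pi Z+\delta_1\tilde U+\varepsilon_T,\qquad Y=(\beta+\delta_2\kappa)T+\delta_2\tilde U+\varepsilon_Y.$$

Given $Z=z$, the density of $(T,Y,\tilde U+\kappa T)$ is

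$$|1-\delta_1\kappa|\,f_U(u-\kappa t)\,f_T(t-\pi z-\delta_1u)\,f_Y(y-\beta t-\delta_2u).$$

Its ratio to the original density of $(T,Y,U)$ is a positive function $r(t,u)$. The selection probabilities $\min\{1,r(T,U)\}$ and $\min\{1,1/r(T,\tilde U+\kappa T)\}$ therefore give the same selected distribution. The two effects differ by $\delta_2\kappa$. ∎

### 7.6 Proofs of the Extensions and of Consistency

*Proof of Proposition 7.* (a) The rival populations above were constructed without using continuity of $Z$. It therefore suffices to derive (7) from the single identity $\Delta_\theta\Delta_dL\equiv c_0$, which Lemma 1(a) and (b) supply.

By Wilkie [1996], every subset of $\mathbb R$ definable in the ordered real field with exponentiation is a finite union of points and intervals. Applied to a level set, this shows that an explicit periodic function is constant.

For each $y$, the function $t\mapsto\Delta_\theta L(y+td)-c_0t$ is explicit and has period one. Hence $\Delta_\theta\Delta_{td}L\equiv c_0t$. The same argument, applied to $s\mapsto\Delta_{td}L(y+s\theta)-c_0ts$, gives (7).

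(b) Let $G(x)=L(x-\theta)-L(x)$. Then

$$\nabla G(x)=-\int_0^1\nabla^2L(x-s\theta)\,\theta\,ds.$$

By the Hessian bounds, we can choose $\tilde\theta$ close to $\theta$, but not parallel to it, with $\partial_{\tilde\theta}G\ge\epsilon>0$ everywhere.

Use coordinates $x=s\tilde\theta+u(0,1)$. Define $\tilde L(s,u)=-sG(1,u)$ for $0\le s\le1$, and extend it in both directions by

$$\tilde L(s-1,u)-\tilde L(s,u)=G(s,u).$$

The result is continuous. Summing the recursion gives $\tilde L(s,u)\le C-\epsilon s^2/4$, locally uniformly in $u$. After adding a suitable continuous function of $u$, which preserves the recursion, $\tilde f=e^{\tilde L}$ is a probability density.

The ratio $\tilde f(x-\tilde\theta z)/f(x-\theta z)$ is the same for $z=0$ and $z=1$. Keeping the law of $Z$ therefore gives a population that satisfies (4) and has a different effect.

(c) Let $w>0$ on an open ball $O$. A rival with the same selected distribution has $\tilde w>0$ almost everywhere on $O$, so (8) holds for $x\in O$. Fix $z\in I$. As in Lemma 1, for all small $h$ the function $\Delta_{h\theta}\Delta_{hd}L$ is constant on a fixed smaller ball inside $O-\theta z$.

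Dividing by $h^2$ and letting $h\to0$ shows that $\partial_\theta\partial_dL$ is constant on that ball. By analyticity it is constant on $\mathbb R^2$, so (7) holds. Since $f$ is not bilinear, $d_2=0$. ∎

*Proof of Proposition 8.* Kernel density estimates in dimension $k$ are $L_1$-consistent for every density when $b_n\to0$ and $nb_n^k\to\infty$ [Devroye 1983]. Let $Q_Z$ be the selected law of $Z$. The integral $\int\|\hat q_z-q_z\|_1\,Q_Z(dz)$ is at most twice the $L_1$ error of the joint estimate. It is bounded, so it tends to zero in mean. Every subsequence therefore has a further subsequence along which, almost surely, $\|\hat q_z-q_z\|_1\to0$ for $Q_Z$-almost every $z$. We work along such a subsequence.

For probability densities $p_i,\hat p_i$ and any shift $a$, the Cauchy–Schwarz inequality gives

$$\Big\|\sqrt{\hat p_1(\cdot)\hat p_2(\cdot+a)}-\sqrt{p_1(\cdot)p_2(\cdot+a)}\Big\|_1\le\|\hat p_1-p_1\|_1^{1/2}+\|\hat p_2-p_2\|_1^{1/2}.$$

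Translation is continuous in $L_2$. So, for fixed $(z,h)$, the square roots of the two sides of (5) are $L_1$-continuous in $\vartheta$. Their integrals are positive, and hence bounded away from zero on $\Theta$.

Under $\nu$, the laws of $z$ and $z\pm h$ are absolutely continuous with respect to $Q_Z$. It follows that, for $\nu$-almost every $(z,h)$, the integrand of $\hat\Psi$ converges to that of $\Psi$ uniformly on $\Theta$. Both integrands are at most 2. By dominated convergence, $\Psi$ is continuous and $\sup_\Theta|\hat\Psi-\Psi|\to0$.

Since $\Psi(\theta)=0$, every limit point of $\hat\vartheta$ is a zero of $\Psi$. Such a zero solves (5) for $\nu$-almost every $(z,h)$. It therefore satisfies (7), by Lemma 1(c) for a continuous instrument and by the proof of Proposition 7(a) for a three-valued one.

Because $\beta$ is recoverable, $f$ is not bilinear, so Lemma 1(d) shows that this zero has slope $\beta$. The slope is continuous on $\Theta$, and hence $\hat\beta\to\beta$ along the subsequence. As the original subsequence was arbitrary, $\hat\beta\to\beta$ in probability. ∎
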